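# A direct proof of the tree inequalities for multi-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Ahmed and Nemhauser showed that valid inequalities with non-negative coefficients and right-hand sides for the paths of a scenario tree can be combined into a valid inequality for the whole tree. We give a short, self-contained proof of this theorem. In place of an induction on the pairing operation, it uses one path inequality and one telescoping sum at each feasible point. We also give a short constructive proof of their convex hull theorem for the stochastic dynamic knapsack set with large coefficients.

## 1 Introduction

This paper concerns the *tree inequalities* of Guan, Ahmed and Nemhauser [6], which turn cutting planes for a deterministic multi-period model into cutting planes for its stochastic counterpart. The main theorem of [6], Theorem 2 there, states that tree inequalities built from path inequalities with non-negative data are valid for any multi-stage stochastic integer program on a scenario tree. The original proof adds one path at a time by means of the pairing theorem of [5]. At each step it bounds the new coefficients on three classes of nodes, one of which has two subcases.

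Our proof needs no induction, no pairing and no classification of the nodes. The coefficient of each integer variable in a tree inequality is the minimum of two numbers. The idea is to split the left-hand side once, at the start, according to which number attains the minimum. One part is then bounded by a single path inequality, and the other by a telescoping sum.

The closest earlier work is on the mixing inequalities of Günlük and Pochet [7] and the star inequalities of Atamtürk, Nemhauser and Savelsbergh [1]. Di Summa and Wolsey [4] used mixing sets to simplify and extend valid inequalities for lot-sizing on a tree. Our final telescoping step is the standard argument for star inequalities (cf. [9]). What we add is the splitting, which makes that argument apply to general path inequalities with path-dependent coefficients. We know of no earlier direct proof of the general theorem.

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 proves the convex hull theorem of [6] for stochastic dynamic knapsack sets with large coefficients. Section 5 recovers the lot-sizing inequalities, and Section 6 concludes. None of our proofs relies on a cited result. Theorem numbers and descriptions of proofs in [6] refer to its version of September 15, 2006.

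## 2 Notation and Preliminaries

### 2.1 Path and Tree sets

We follow the notation of [6]. Let $\mathcal T$ be a finite rooted scenario tree with node set $\mathcal V$. We write $\mathcal P(i)$ for the set of nodes on the path from the root to $i$, and $\mathcal V(j)$ for the set consisting of $j$ and its descendants. The *tree set* $X_{\mathcal T}$ consists of the solutions of

$$
\sum_{j\in\mathcal P(i)}(G_{ij}x_j+A_{ij}y_j)\ge h_i,\qquad x_i\in\mathbb R^p_+,\quad y_i\in\mathbb Z^n_+,\qquad i\in\mathcal V .
$$

The *path set* $X_i$ retains only the variables and constraints of the nodes in $\mathcal P(i)$. An inequality valid for $X_i$ is called a *path inequality*, and it is also valid for $X_{\mathcal T}$. Its coefficients at nodes outside $\mathcal P(i)$ are taken to be zero. Maxima and minima of vectors are component-wise, and a scalar is compared with each component.

### 2.2 Increments

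Let $R=\{i_1,\dots,i_K\}\subseteq\mathcal V$ be a set of nodes with associated numbers $0\le b_{i_1}\le\dots\le b_{i_K}$, and put $b_{i_0}=0$. Define

$$
\mathcal V_R=\bigcup_{i\in R}\mathcal P(i),\qquad
\delta_k=b_{i_k}-b_{i_{k-1}}\ge0,\qquad
\Delta_j(R)=\sum_{k:\,i_k\in\mathcal V(j)}\delta_k .
$$

The conditions $i_k\in\mathcal V(j)$ and $j\in\mathcal P(i_k)$ are the same. Exchanging the order of summation therefore gives, for any numbers $w_j$,

$$
\sum_{j\in\mathcal V_R}\Delta_j(R)\,w_j=\sum_{k=1}^K\delta_k\sum_{j\in\mathcal P(i_k)}w_j. \tag{1}
$$

## 3 From Paths to Trees

**Theorem 1** ([6, Theorem 2]) *Let $R=\{i_1,\dots,i_K\}\subseteq\mathcal V$. For each $i\in R$, let*

$$
\sum_{j\in\mathcal P(i)}(g_{ij}x_j+a_{ij}y_j)\ge b_i \tag{2}
$$

*be valid for $X_i$, where $g_{ij}\in\mathbb R^p_+$, $a_{ij}\in\mathbb R^n_+$ and $0\le b_{i_1}\le\dots\le b_{i_K}$. Put*

$$
\varphi_j(R)=\max_{i\in R}g_{ij},\qquad \phi_j(R)=\min\Big\{\max_{i\in R}a_{ij},\ \Delta_j(R)\Big\}.
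$$

*Then every point of $X_{\mathcal T}$ satisfies the tree inequality*

$$
\sum_{j\in\mathcal V_R}\big(\varphi_j(R)x_j+\phi_j(R)y_j\big)\ge b_{i_K}. \tag{3}
$$

**Proof:** Call a component of $y_j$ *capped* if its coefficient in (3) is $\Delta_j(R)$. Every other variable, continuous or integer, has a coefficient in (3) at least as large as in each inequality (2).

Fix $(x,y)\in X_{\mathcal T}$. Let $\sigma\ge0$ be the contribution of the uncapped variables to the left-hand side of (3). Let $c_k\in\mathbb Z_+$ be the sum of the capped variables at the nodes of $\mathcal P(i_k)$. By (1), with $w_j$ the sum of the capped components of $y_j$, the left-hand side of (3) equals $\sigma+\sum_k\delta_kc_k$.

Let $m$ be the largest index with $c_m=0$, or $m=0$ if there is none. Then $\sigma\ge b_{i_m}$. Indeed, this is trivial for $m=0$, and otherwise it follows from (2) for $i_m$, because all capped variables on $\mathcal P(i_m)$ vanish. Since $c_k\ge1$ for $k>m$,

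$$
\sigma+\sum_{k=1}^K\delta_kc_k\ \ge\ b_{i_m}+\sum_{k=m+1}^K\delta_k\ =\ b_{i_K}.\qquad\square
$$

The condition $b_{i_1}\ge0$ is implicit in [6], where $b_{i_0}=0$, and the statement is false without it. For a single node, the inequality $y\ge-1$ on $\mathbb Z_+$ would yield the invalid inequality $-y\ge-1$. The condition excludes only path inequalities that already follow from non-negativity.

**Example 1** We use data from [6, Example 1]. The root 1 has children 2 and 3, and node 4 is the child of 3. The path inequalities for $R=\{2,4\}$ are

$$
\begin{aligned}
2x_1+5y_1+2x_2+5y_2&\ge15,\\
3x_1+6y_1+3x_3+5y_3+9x_4+5y_4&\ge18.
\end{aligned}
$$

The capped variables are $y_3$ and $y_4$, and the tree inequality is

$$
\underbrace{3x_1+2x_2+3x_3+9x_4+6y_1+5y_2}_{\sigma}+3(y_3+y_4)\ge18 .
$$

If $y_3+y_4=0$, the second path inequality gives $\sigma\ge18$. Otherwise the first gives $\sigma\ge15$, and the capped variables supply the remaining 3. $\square$

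## 4 The stochastic dynamic knapsack problem

Given scalars $a_i,b_i\ge0$ for $i\in\mathcal V$, with $b$ non-decreasing along paths from the root, the stochastic dynamic knapsack set is

$$
X_{\rm SDK}=\Big\{(x,y)\in\mathbb R_+\times\{0,1\}^{\mathcal V}:\ x+\sum_{j\in\mathcal P(i)}a_jy_j\ge b_i,\ \ i\in\mathcal V\Big\}.
$$

Theorem 1, applied to the defining constraints, gives the valid inequalities

$$
x+\sum_{j\in\mathcal V_R}\min\{a_j,\Delta_j(R)\}\,y_j\ge b_{i_K}. \tag{4}
$$

We allow $R=\emptyset$, for which (4) reads $x\ge0$.

Call $R$ *closed* if, for every $k$ and every proper ancestor $j$ of $i_k$, we have $b_j\le b_{i_{k-1}}$, and if $0<b_{i_1}<\dots<b_{i_K}$. Closed sets satisfy the condition $\Omega_R=R$ of [6]. Their inequalities thus belong to the strengthened family used in the convex hull theorem of that paper.

### 4.1 Special case: Large coefficients

The proof in [6] excludes fractional extreme points through three claims about tight inequalities and a perturbation argument with three cases. We instead write down a convex combination by rounding all path sums at a common threshold.

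This device is well known from dependent randomized rounding [3] and from the interval constructions of Zuckerberg [11] (see also [2]). Related convex hull results for mixing sets appear in [4, 7, 8, 10].

**Theorem 2** ([6, Theorem 5]) *Suppose that $a_j\ge\max\{b_i:i\in\mathcal V(j)\}$ for all $j\in\mathcal V$. Then $\operatorname{conv}(X_{\rm SDK})$ is described by $x\ge0$, the bounds $0\le y_j\le1$, and the inequalities (4) for closed sets $R$. For any $B\ge\max_i b_i$, adding $x\le B$ gives the convex hull of $X_{\rm SDK}\cap\{x\le B\}$.*

The second assertion covers the bounded version stated in the supplement to [6].

**Proof:** Validity follows from Theorem 1. Conversely, let $(x,y)$ satisfy the listed inequalities, and put $z_i=\sum_{j\in\mathcal P(i)}y_j$. We have $\Delta_j(R)\le\max\{b_i:i\in\mathcal V(j)\}\le a_j$, so by (1) inequality (4) becomes

$$
x\ge\sum_{k=1}^K\delta_k(1-z_{i_k}). \tag{5}
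$$

List the nodes with $z_i<1$ in non-decreasing order of $z_i$, breaking ties in favor of nodes nearer the root. Let $R=\{i_1,\dots,i_K\}$ consist of the listed nodes $i$ for which $b_i$ is positive and exceeds all earlier values of $b$ in the list. Each listed node comes after its proper ancestors, so $R$ is closed. Hence $x\ge\bar x$, where $\bar x$ is the right-hand side of (5) for this $R$.

Give node $j$ the interval $I_j=[z_j-y_j,\,z_j)$. For $u\in[0,1)$ define

$$
\xi(u)=\max\big(\{0\}\cup\{b_i:z_i\le u\}\big),\qquad
\eta_j(u)=\begin{cases}1&\text{if $I_j$ meets $u+\mathbb Z$,}\\0&\text{otherwise.}\end{cases}
$$

The point $(\xi(u),\eta(u))$ satisfies the constraint of every node $i$. If $z_i\le u$, then $\xi(u)\ge b_i$. If $z_i>u$, then $u\in[0,z_i)=\bigcup_{j\in\mathcal P(i)}I_j$, so $\eta_j(u)=1$ for some $j\in\mathcal P(i)$, and $a_j\ge b_i$. Thus $(\xi(u),\eta(u))$ ranges over finitely many points of $X_{\rm SDK}$.

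Now take $u$ uniform on $[0,1)$. The mean of $\eta_j(u)$ is $y_j$, since $I_j$ has length $y_j\le1$. By the choice of $R$ we have $\xi(u)=\sum_{k:\,z_{i_k}\le u}\delta_k$, whose mean is $\bar x$. Therefore $(\bar x,y)\in\operatorname{conv}(X_{\rm SDK})$. Increasing the first coordinate preserves feasibility, so $(x,y)\in\operatorname{conv}(X_{\rm SDK})$.

Finally, suppose also that $x\le B$. The points $(\xi(u),\eta(u))$ and $(B,\eta(u))$ belong to $X_{\rm SDK}\cap\{x\le B\}$, and $(x,y)$ lies on the segment between their means $(\bar x,y)$ and $(B,y)$. $\square$

**Example 2** As in [6, Example 2], let the root 1 have children 2 and 3, and let node 3 have children 4 and 5. Take $b=(5,15,17,20,40)$ and $a_j=40$ for all $j$. For $y=(\frac14,\frac12,\frac14,\frac14,\frac34)$ the list is $1,3,2,4$, so $R=\{1,3,4\}$. The corresponding inequality

$$
x+20y_1+15y_3+3y_4\ge20
$$

gives $\bar x=21/2$. The four quarters of $[0,1)$ produce the feasible points

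$$
(0;1,0,0,0,1),\quad(5;0,1,1,0,0),\quad(17;0,1,0,1,1),\quad(20;0,0,0,0,1),
$$

whose average is $(\bar x,y)$. $\square$

### 4.2 Separation

For large coefficients, separation is carried out in [6] by shortest paths in $O(|\mathcal V|^2)$ time. The construction of $R$ above is the usual sorting rule for mixing inequalities (cf. [7, 8]), applied to the path sums. The proof of Theorem 2 shows that this rule is exact here.

**Corollary 1** *Under the hypothesis of Theorem 2, given $(x,y)\in\mathbb R_+\times[0,1]^{\mathcal V}$, one can find a most violated inequality (4), or verify that none is violated, in $O(|\mathcal V|\log|\mathcal V|)$ operations.*

**Proof:** The set $R$ and the value $\bar x$ depend only on $y$. Since $(\bar x,y)\in\operatorname{conv}(X_{\rm SDK})$, no set gives a right-hand side in (5) larger than $\bar x$, and $R$ attains this value. Computing $z$, $R$ and the coefficients $\Delta_j(R)$ takes one sort, one scan and two passes over the tree. $\square$

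## 5 Stochastic lot-sizing

Let $d_i\ge0$ be the demand and $a_i\ge0$ the capacity at node $i$, and put $b_i=\sum_{j\in\mathcal P(i)}d_j$. With initial stock $s$, production $x$ and set-ups $y$, the stochastic lot-sizing set is

$$
X_{\rm SLP}=\Big\{(s,x,y)\in\mathbb R_+\times\mathbb R_+^{\mathcal V}\times\{0,1\}^{\mathcal V}:\ s+\sum_{j\in\mathcal P(i)}x_j\ge b_i,\ \ x_i\le a_iy_i,\ \ i\in\mathcal V\Big\}.
$$

The following inequalities are obtained in [6] from a knapsack relaxation and a lemma that restores the production variables. They also follow directly from Theorem 1.

**Corollary 2** ([6, Theorem 8]) *Let $R=\{i_1,\dots,i_K\}\subseteq\mathcal V$ with $b_{i_1}\le\dots\le b_{i_K}$, and let $S\subseteq\mathcal V_R$. Then every point of $X_{\rm SLP}$ satisfies*

$$
s+\sum_{j\in S}x_j+\sum_{j\in\mathcal V_R\setminus S}\min\{a_j,\Delta_j(R)\}\,y_j\ge b_{i_K}.
$$

**Proof:** Regard $s$ as a continuous variable at the root. Since $x_j\le a_jy_j$, the path inequalities

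$$
s+\sum_{j\in\mathcal P(i)\cap S}x_j+\sum_{j\in\mathcal P(i)\setminus S}a_jy_j\ge b_i,\qquad i\in R,
$$

are valid. Their tree inequality is the one stated. $\square$

## 6 Conclusions

Once its capped variables are set apart, a tree inequality follows at each feasible point from at most one path inequality and a telescoping sum. This proves the main theorem of [6] in full, for general integer variables and non-negative path-dependent data. For stochastic dynamic knapsack sets with large coefficients, identity (1) and a single rounding threshold give the convex hull and an exact separation rule. We have not revisited the facet conditions, the dominance results or the computations of [6].
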